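# A short proof of existence and continuity for strongly monotone evolutionary variational inequalities in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of a theorem of Barbagallo. It states that a time-dependent variational inequality in $\mathbb{R}^m$ has a unique solution, continuous in time, if the operator is continuous and uniformly strongly monotone and the nonempty closed convex constraint sets vary continuously in Mosco's sense. One inequality gives uniqueness and continuity together. Existence then follows by applying continuity to the parallel slices of a convex set. Neither Minty's Lemma nor a fixed point theorem is used.

**Keywords** Time-dependent variational inequalities · Strong monotonicity · Continuity of solutions · Mosco convergence · Traffic equilibrium

## 1 Introduction

This paper simplifies the proof of the main result of Barbagallo (Ref. [2], Theorem 6), which extends the continuity theorem of Ref. [1] from linear to nonlinear operators. The original proof quotes an existence theorem, bounds the solutions, and identifies their limit by means of Minty's Lemma and uniqueness. We make two observations. First, the inequality that bounds the solutions already identifies their limit. Second, the resulting continuity statement yields existence when a space coordinate takes the place of time. The complete proof then rests only on compactness in $\mathbb{R}^m$ and the connectedness of an interval.

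Section 2 describes the model and the earlier work. Section 3 proves the theorem in full (see Theorem 2). Section 4 deduces, under the corresponding assumptions, that any solution of a quasi-variational inequality has a continuous representative (see Theorem 3).

## 2 The time-dependent model

Given $K\subseteq\mathbb{R}^m$ and $c:K\to\mathbb{R}^m$, we say that $x$ solves $\mathrm{VI}(c,K)$ if

$$x\in K,\qquad \langle c(x),y-x\rangle\ge 0\quad \forall y\in K.$$

The map $c$ is *strongly monotone* on $K$, with constant $\nu>0$, if

$$\langle c(y)-c(x),y-x\rangle\ge\nu\|y-x\|^2\quad\forall x,y\in K.$$

The evolutionary problem asks for a function $H$ such that, for every $t\in[0,T]$,

$$H(t)\in K(t),\qquad \langle C(t,H(t)),y-H(t)\rangle\ge0\quad\forall y\in K(t). \tag{1}$$

In a traffic network (see Ref. [5]), $H(t)$ is the vector of equilibrium path flows and $C$ is the vector of path costs. The feasible flows are

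$$K(t)=\{y\in\mathbb{R}^m:\ \lambda(t)\le y\le\mu(t),\ \Phi y=\rho(t)\}, \tag{2}$$

where $\lambda,\mu$ are nonnegative capacity bounds, $\rho$ is the demand and $\Phi$ is a fixed incidence matrix. The theorem concerns the following more general families of sets, which may be unbounded.

**Definition 1** (see Refs. [2,11]) Let $I$ be a compact interval. A family $K(t)$, $t\in I$, of nonempty closed convex subsets of $\mathbb{R}^m$ satisfies *condition* (M) if, whenever $t_n\to t$ in $I$:

- (M1) every point of $K(t)$ is the limit of a sequence $y_n\in K(t_n)$;
- (M2) every cluster point of a sequence $x_n\in K(t_n)$ belongs to $K(t)$.

This is Mosco convergence of $K(t_n)$ to $K(t)$, since weak and strong convergence agree in $\mathbb{R}^m$. The result to be proved is the following.

**Theorem 1** (Ref. [2], Theorem 6) *Let the sets $K(t)\subseteq\mathbb{R}^m_+$, $t\in[0,T]$, satisfy* (M). *Let $C:[0,T]\times\mathbb{R}^m_+\to\mathbb{R}^m_+$ be continuous, with $C(t,\cdot)$ strongly monotone on $K(t)$ with a constant independent of $t$. Suppose that*

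$$\|C(t,y)\|\le A(t)\|y\|+B(t)\quad\forall y\in K(t),\ t\in[0,T], \tag{3}$$

*where $A\in L^\infty([0,T])$ and $B\in L^2([0,T])$. Then* (1) *has exactly one solution $H$, and $H:[0,T]\to\mathbb{R}^m_+$ is continuous.*

The inclusion $K(t)\subseteq\mathbb{R}^m_+$ is implicit in Ref. [2], where $C(t,\cdot)$ is evaluated on $K(t)$.

The proof in Ref. [2] follows the classical stability theory (see Refs. [11,12]). The shortest alternative known to us has four steps: existence, uniqueness, a local bound on the solutions, and closedness of the graph of the solution map. Its existence step uses the Hartman–Stampacchia theorem (Ref. [7], Lemma 3.1), which is equivalent to Brouwer's fixed point theorem (see Ref. [6], Sect. 4.1). Below, the last three steps become one, and existence is deduced from that step. The contraction method of Dafermos (Ref. [4]) needs a Lipschitz operator, so it does not cover Theorem 1.

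Several ingredients of our proof are old. Inequality (4) below is standard, and Ref. [2] uses it to bound the solutions just as we do. Passing to the limit in such an inequality is also the usual way to improve weak convergence to strong convergence, once the limit has been identified (see Refs. [11,12]). Here that passage makes the identification itself.

It is also known that monotone problems can be solved without fixed point theorems. Crouzeix (Ref. [3]) gave an elementary existence proof on compact sets. Existence proofs by induction go back to Wald's work on economic equilibrium, which John (Ref. [9]) recast in terms of pseudomonotone variational inequalities. Connectedness plays a similar role in elementary proofs of minimax theorems (see Ref. [10]). We have not compared our induction with the full texts of Refs. [3,9] and claim no priority for it. Our contribution is the reduction of all three assertions of Theorem 1 to one short convergence lemma.

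## 3 Existence and continuity for nonlinear variational inequalities

For a family $K(t)$, $t\in I$, we need only the following assumption on the operator.

- (C) The map $C$ is continuous from $\{(t,y):t\in I,\ y\in K(t)\}$ to $\mathbb{R}^m$, and $C(t,\cdot)$ is strongly monotone on $K(t)$ with a constant $\nu>0$ independent of $t$.

Suppose that $c$ is strongly monotone on $K$ with constant $\nu$ and that $x$ solves $\mathrm{VI}(c,K)$. Adding the two defining inequalities gives

$$\nu\|y-x\|^2\le\langle c(y),y-x\rangle\quad\forall y\in K. \tag{4}$$

In particular, $\|y-x\|\le\|c(y)\|/\nu$ by the Cauchy–Schwarz inequality.

**Lemma 1** *Assume* (M) *and* (C), *and let $t_n\to t$ in $I$. If $x_n$ solves $\mathrm{VI}(C(t_n,\cdot),K(t_n))$ and $x$ solves $\mathrm{VI}(C(t,\cdot),K(t))$, then $x_n\to x$.*

*Proof* By (M1), choose $y_n\in K(t_n)$ with $y_n\to x$. Then $c_n:=C(t_n,y_n)\to C(t,x)$, and (4) reads

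$$\nu\|y_n-x_n\|^2\le\langle c_n,y_n-x_n\rangle. \tag{5}$$

Hence $\|y_n-x_n\|\le\|c_n\|/\nu$, so $(x_n)$ is bounded. Any cluster point $z$ of $(x_n)$ lies in $K(t)$ by (M2). Passing to the limit in (5) along a subsequence, and using that $x$ is a solution, we get

$$\nu\|x-z\|^2\le\langle C(t,x),x-z\rangle\le0 .$$

Thus $x$ is the only cluster point of the bounded sequence $(x_n)$. □

We now apply Lemma 1 with a coordinate as the parameter.

**Lemma 2** *Let $K\subseteq\mathbb{R}^m$ be nonempty, closed and convex, and let $c:K\to\mathbb{R}^m$ be continuous and strongly monotone with constant $\nu$. Then $\mathrm{VI}(c,K)$ has a solution.*

*Proof* First let $K$ be compact. We use induction on the number of coordinates that are not constant on $K$. If there are none, $K$ consists of one point, which is a solution. Otherwise let $\ell$ be such a coordinate, and write

$$\ell(K)=[a,b],\qquad K_s=\{y\in K:\ell(y)=s\}\quad(a\le s\le b).$$

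By the induction hypothesis, each $\mathrm{VI}(c,K_s)$ has a solution $h(s)$.

The slices $K_s$ satisfy (M2) because $K$ is closed. For (M1), fix $p\in K_a$ and $q\in K_b$. Given $y\in K_s$ and $s_n\to s$, take the point of level $s_n$ on the segment $[y,q]$ if $s_n>s$, the point of level $s_n$ on $[y,p]$ if $s_n<s$, and $y$ itself if $s_n=s$. These points tend to $y$. So $h$ is continuous by Lemma 1.

Consider the test points at which $h(s)$ fails the inequality:

$$V(s)=\{y\in K:\langle c(h(s)),y-h(s)\rangle<0\}.$$

This set is convex and misses $K_s$, so it cannot have points on both sides of that slice. Hence the following subsets of $[a,b]$ are disjoint:

$$S_+=\{s:\ \ell(y)>s\text{ for some }y\in V(s)\},\qquad S_-=\{s:\ \ell(y)<s\text{ for some }y\in V(s)\}.$$

Both are open in $[a,b]$, since for fixed $y$ the strict inequalities persist under small changes of $s$. Neither is all of $[a,b]$, since $b\notin S_+$ and $a\notin S_-$. By connectedness, some $s$ lies in neither set. Then $V(s)$ is empty, so $h(s)$ solves $\mathrm{VI}(c,K)$.

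If $K$ is unbounded, fix $y_0\in K$ and a closed ball $Q$ with centre $y_0$ and radius greater than $\|c(y_0)\|/\nu$. Let $x$ solve $\mathrm{VI}(c,K\cap Q)$. By (4), $x$ is interior to $Q$. For any $y\in K$ we may therefore test with $x+\theta(y-x)$, for small $\theta>0$, and obtain $\langle c(x),y-x\rangle\ge0$. □

**Theorem 2** *Assume* (M) *and* (C) *on $I=[0,T]$. Then* (1) *has exactly one solution $H$, and $H$ is continuous. In particular, Theorem 1 holds.*

*Proof* Lemma 2 gives a solution $H(t)$ for every $t$. Lemma 1, applied to constant sequences, shows that it is unique. Applied to any sequence $t_n\to t$, it gives $H(t_n)\to H(t)$. The hypotheses of Theorem 1 include (M) and (C), and there $H(t)\in K(t)\subseteq\mathbb{R}^m_+$. □

**Remark 1** If existence is quoted from the literature, as in Ref. [2], then (4) and Lemma 1 are the entire proof. Neither the growth condition (3) nor the nonnegativity of flows and costs has been used.

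**Remark 2** The other formulations of the problem in Ref. [2] are covered too. Being continuous, $H$ belongs to

$$\mathbf K=\{F\in L^2([0,T],\mathbb{R}^m):F(t)\in K(t)\text{ a.e.}\}.$$

By uniqueness at each time, a function that satisfies (1) almost everywhere equals $H$ almost everywhere. Under (3), the integral problem

$$G\in\mathbf K,\qquad\int_0^T\langle C(t,G(t)),F(t)-G(t)\rangle\,dt\ge0\quad\forall F\in\mathbf K$$

is well defined, and $H$ solves it. If $G$ is any solution, testing each of $G,H$ with the other and adding gives $\nu\int_0^T\|G-H\|^2dt\le0$. So $G=H$ almost everywhere.

**Remark 3** The traffic sets (2) satisfy (M) when they are nonempty and $\lambda,\mu,\rho$ are continuous (see Ref. [2], Lemma 1). This can be checked quickly with Hoffman's bound (Ref. [8]): for every matrix $E$ there is a constant $\kappa$ such that

$$\operatorname{dist}(y,\{z:Ez\le\beta\})\le\kappa\|(Ey-\beta)_+\|$$

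for all $y$ and all $\beta$ for which the set is nonempty. Indeed, (2) has the form $\{z:Ez\le\beta(t)\}$ with $E$ fixed and $\beta$ continuous, which gives (M2). For $y\in K(t)$, the bound gives $\operatorname{dist}(y,K(t_n))\le\kappa\|\beta(t)-\beta(t_n)\|\to0$, which is (M1). Hence the traffic equilibrium is continuous whenever the cost satisfies (C).

## 4 Continuity for nonlinear quasi-variational inequalities

Now let the constraint sets $K(t,H)\subseteq\mathbb{R}^m_+$ depend also on an element $H$ of a set $D\subseteq L^2([0,T],\mathbb{R}^m_+)$. The problem is to find $H\in D$ such that, for almost every $t$,

$$H(t)\in K(t,H),\qquad\langle C(t,H(t)),y-H(t)\rangle\ge0\quad\forall y\in K(t,H). \tag{6}$$

**Theorem 3** *Let $C:[0,T]\times\mathbb{R}^m_+\to\mathbb{R}^m$ be continuous, with $C(t,\cdot)$ strongly monotone with a constant independent of $t$. Suppose that $H$ solves* (6) *and that the family $K(t,H)$, $t\in[0,T]$, satisfies* (M). *Then $H$ has a continuous representative, which satisfies* (6) *for every $t$.*

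*Proof* Keep $H$ fixed and apply Theorem 2 to $K(t):=K(t,H)$. This gives a continuous solution $\widetilde H$ of (1). By uniqueness at each time, $H=\widetilde H$ almost everywhere. □

**Remark 4** Theorem 3 gives the continuity assertion of Ref. [2], Theorem 8, for every solution. We make no claim about the existence of solutions of (6). That is a separate fixed point question and needs further hypotheses: for $m=1$, $D=\{0\}$ and $K(t,0)=\{1\}$, there is no solution.
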